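# Size–Width Trade-offs for Rewriting Horn Description Logic Ontologies into Stratified Datalog

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning tasks with a Horn description logic ontology can be compiled into PDDL by rewriting their queries into Datalog with stratified negation. For expressive Horn logics, the known rewritings have either exponential size or unbounded *width* (number of variables per rule). We prove, without complexity assumptions, that this choice cannot be avoided. For a family of $\mathcal{ELI}$ ontologies of size $N$, the smallest rewriting of width $k$ of an instance query has size $2^{N^{1/2\pm o(1)}/k}$, for all $2\le k\le N^{1/4-\varepsilon}$. For a family of Horn-$\mathcal{SRIQ}$ ontologies, every rewriting has exponential width or doubly exponential size. Both bounds allow arbitrarily many strata and auxiliary constants. They follow from a general theorem that extracts *monotone* circuits from programs with stratified negation. We obtain similar lower bounds for compilations into PDDL that keep the initial state, translate the goal independently of the objects, use stratified Datalog rules, and preserve plan size polynomially. Finally, we show that at bounded width, full PDDL derived predicates are exponentially more succinct than stratified Datalog, even for queries expressible in plain Datalog.

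## 1 Introduction

A description logic (DL) ontology lets a planning domain separate what is observed in a state from what can be inferred about it. To solve such tasks with a classical planner, the ontology has to be compiled away. Borgwardt et al. (2022) do this by rewriting ontology queries into Datalog with stratified negation (Datalog$^\neg$) and using the rules as PDDL derived predicates. They construct polynomial rewritings for Horn-$\mathcal{ALCHOIQ}$, and they rule them out for Horn-$\mathcal{SROIQ}$ unless $\mathrm{ExpTime}^{\mathrm{NP}}=\mathrm{ExpTime}$.

Their experiments do not use the polynomial rewriting. Its rules have polynomially many variables, and the cost of grounding a rule is exponential in that number, which we call its *width*. They use instead the rewriting of Eiter et al. (2012), which has narrow rules but exponential worst-case size. This raises the question of whether the polynomial rewriting can be improved to be both small and narrow.

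Complexity theory gives only a partial answer. Reasoning is ExpTime-hard already in the small Horn DL $\mathcal{ELI}$ (Baader, Brandt, and Lutz 2008), so rewritings of constant width cannot be *computed* in polynomial time. A compilation scheme, however, may use unlimited resources. The mere *existence* of polynomial rewritings of constant width would imply $\mathrm{ExpTime}\subseteq\mathrm{P/poly}$, which has not been refuted. Ahmetaj, Ortiz, and Šimkus (2020) give a similar conditional argument against rewritings without constants. Carral and Krötzsch (2020) achieve polynomial size with rules of bounded size by moving to disjunctive existential rules.

Unconditional bounds are known for target languages *without negation*. Datalog programs unfold into monotone circuits (Afrati, Cosmadakis, and Yannakakis 1995), for which strong lower bounds are available. Monotone circuits have been applied to nonrecursive rewritings (Kikot et al. 2012), to non-Horn ontologies (Cuenca Grau et al. 2013), and, closest to our question, to compilation into positive formulas with few variables (Berkholz and Chen 2019). These arguments do not apply to Datalog$^\neg$, whose ground rules can already simulate arbitrary circuits.

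We show that recursion in the ontology can take this power away. We consider a query that applies a monotone function $f$ recursively along the edges of a state. Provided that $f$ rejects all inputs with few ones, any small and narrow Datalog$^\neg$ program for this query yields a small monotone circuit for $f$ (Theorem 1). As in the game-tree argument of Kolaitis (1991), we defeat one stratum at a time. That argument proves inexpressibility, whereas our queries are expressible in a single stratum. The new ingredient is a halving argument that uses the size of a stratum to defeat it.

We apply this theorem to obtain a trade-off between size and width for $\mathcal{ELI}$, which is nearly tight for our family of ontologies (Theorem 2). In particular, polynomial rewritings for Horn-$\mathcal{ALCHOIQ}$ TBoxes of size $N$ need width at least $N^{1/4-o(1)}$ in the worst case. For Horn-$\mathcal{SRIQ}$, and hence Horn-$\mathcal{SROIQ}$, the lower bound becomes doubly exponential and holds up to exponential width (Theorem 3). We then transfer these bounds to a class of compilation schemes that includes the one of Borgwardt et al. (Theorem 4).

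Finally, we compare Datalog$^\neg$ with full PDDL rules. Grundke and Röger (2026) point out that the latter are strictly more expressive, although the Fast Downward planner normalizes them to the former. We show that even when a translation exists, it cannot always keep both size and width small (Theorem 5).

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, take logarithms to base 2, and let $\|\cdot\|$ count symbols.

**Description Logics.** A *state* $s$ is a finite set of ground atoms, and $\mathcal O(s)$ is its set of objects. An $\mathcal{ELI}$ *TBox* is a finite set of axioms $C\sqsubseteq D$ between concepts built from concept names, $\top$, $\sqcap$, $\exists r.C$ and $\exists r^-.C$. Up to a linear normalization, $\mathcal{ELI}$ is contained in Horn-$\mathcal{ALCHOIQ}$ and Horn-$\mathcal{SHIQ}$. We stay within Horn-$\mathcal{SRIQ}$ if we add transitivity axioms and role inclusions $r_1\circ\dots\circ r_l\sqsubseteq r$ in which each $r_i$ is a possibly inverted role name that precedes $r$ in a fixed order.

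The *canonical model* of $s$ and such a TBox $\mathcal T$ is obtained by closing $s$ under the axioms. One fresh successor is created for each axiom $C\sqsubseteq\exists r.D$ and each element satisfying $C$. We have $s,\mathcal T\models A(o)$ iff $A(o)$ holds in this model.

**Datalog$^\neg$.** A *program* $\mathcal R$ is a finite set of rules whose heads are atoms and whose bodies are conjunctions of literals. Its predicates are partitioned into a sequence of *strata*. A rule for a predicate in stratum $j$ uses only predicates of strata $\le j$, and negates only predicates of strata $<j$. The model $\mathcal R(s)$ is computed from $s$ stratum by stratum. Programs may contain auxiliary constants, which do not occur in states. Variables range over these constants and $\mathcal O(s)$. The *width* of $\mathcal R$ is the largest number of distinct variables in a rule.

A program with a unary predicate $\mathsf{Goal}$ is a *rewriting* of the instance query $A(x)$ over $\mathcal T$ if
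$$s,\mathcal T\models A(o)\iff \mathsf{Goal}(o)\in\mathcal R(s)$$
for all states $s$ over the signature of $\mathcal T$ and all $o\in\mathcal O(s)$.

**Planning and Compilations.** We follow the definitions of Borgwardt et al. (2022). *PDDL rules* for derived predicates are stratified rules with arbitrary first-order bodies. A PDDL task $(\Delta,\mathcal O,I,G)$ consists of a domain description, objects, an initial state and a goal. The domain contains rules and actions, and action conditions are first-order formulas. In an *eKAB* task (Calvanese et al. 2016), the domain has a TBox instead of rules, and a condition $[A(x)]$ asks whether $A(x)$ is entailed.

A *compilation scheme* maps each eKAB task to a PDDL task
$$\big(f_\delta(\Delta),\ \mathcal O\cup f_o(\Delta),\ f_i(\mathcal O,I),\ f_g(\mathcal O,G)\big)$$
that is solvable iff the original is, where $f_i$ and $f_g$ are computable in polynomial time. It *preserves plan size polynomially* if shortest plans grow by at most a fixed polynomial.

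**Circuits.** We view an input of a Boolean function as a set $x\subseteq[m]$. For monotone $f$, let $\mathrm{mon}(f)$ be the least number of binary $\land$- and $\lor$-gates needed to compute it. Thresholds over $p$ bits need only $O(p^2)$ such gates. We use three published lower bounds.

- **(F1)** (Cavalar, Kumar, and Rossman 2022, for a function of Harnik and Raz 2000.) For primes $m$ there are integers $\kappa'<\kappa=\Theta(\sqrt m)$ such that the following function satisfies $\log\mathrm{mon}(f)\ge m^{1/2-o(1)}$. It accepts $x\subseteq\mathbb F_m$ iff, for some polynomial $P$ of degree less than $\kappa'$, the set $\{P(1),\dots,P(\kappa)\}$ has at least $\kappa/2$ elements and is contained in $x$.
- **(F2)** (Alon and Boppana 1987.) Detecting cliques of size $\lfloor\frac14(v/\log v)^{2/3}\rfloor$ in graphs with $v$ vertices requires $2^{\Omega((v/\log v)^{1/3})}$ monotone gates.
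- **(F3)** (Tardos 1988.) For some $\gamma>0$ and infinitely many $m$, there are monotone functions on $m$ inputs that have polynomial-size circuits with negation and satisfy $\log\mathrm{mon}(f)\ge m^\gamma$.

## 3 Extracting Monotone Circuits from Stratified Rules

We begin with a generic result that does not mention any DL.

**Definition 1.** Let $f$ be a non-constant monotone function on $m$ inputs, and let $s$ be a state over $\Sigma_m=\{A,r_1,\dots,r_m\}$, where $A$ is unary and the $r_i$ are binary. For $W\subseteq\mathcal O(s)$, put
$$\mathrm{in}_s(o,W)=\{i\in[m]\mid r_i(o,o')\in s\text{ for some }o'\in W\}.$$
Then $Q_f(s)$ is the least set $W$ that contains every $o$ with $A(o)\in s$ or $f(\mathrm{in}_s(o,W))=1$. A set of rules *defines* $Q_f$ if, on every such state $s$, it derives $\mathsf{Goal}(o)$ for exactly those $o\in\mathcal O(s)$ that lie in $Q_f(s)$.

Using one unary predicate per gate, $Q_f$ can be defined without negation in width 2 and size $O(\mathrm{mon}(f)+m)$. Our main result is a converse.

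**Theorem 1.** *There is a constant $c$ with the following property. Let $k\ge2$, and let $f$ be a non-constant monotone function on $m$ inputs that rejects all sets of size at most $k$. If a Datalog$^\neg$ program $\mathcal R$ of width at most $k$ defines $Q_f$, then $\mathrm{mon}(f)\le(\|\mathcal R\|\,m^k)^{ck}$. Equivalently,*
$$\log\|\mathcal R\|\ \ge\ \frac{\log\mathrm{mon}(f)}{ck}-k\log m. \tag{1}$$

The proof builds a layered state from the bottom up. For the first stratum not yet defeated, we count the facts whose truth still depends on the layers to come. A majority vote over these facts is a small monotone circuit. If it does not compute $f$, then an input on which it errs describes a new layer that halves the count. After enough layers, the stratum cannot tell answers from non-answers further up, and we move to the next stratum.

Fix $f$, $k$ and $\mathcal R$ as in the theorem. We treat all of $\Sigma_m$ as predicates of $\mathcal R$, placing unused ones in the first stratum. Put
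$$\sigma=\|\mathcal R\|,\quad \nu=\sigma(m+1),\quad d=\nu^5,\quad L=\sigma(k+1)d+1,\quad S=\big(\sigma(L+1)(m+1)^k\big)^{3k}.$$
Since $m>k\ge2$, we have $\nu\ge4$ and $L+1\le\nu^6$. It follows that
$$\log S\le 3k(k+7)\log\nu\le9\nu^3<d
\qquad\text{and}\qquad S\le(\sigma m^k)^{24k}. \tag{2}$$

**Templates.** A *color* is a subset of $[m]$. It is *true* if $f$ accepts it and *false* otherwise, and we use the same words for nodes of that color. A *template* is a sequence $G=(K_0,\dots,K_L)$ of sets of colors, called *layers*, with $K_0=\{\emptyset,[m]\}$.

Let $B$ be the set of colors of size at most $k$, all of which are false. Write $B_x=B\cup\{x\}$. A layer is *mixed* if it has the form $B_x$ with $x$ true, or $B_x\cup\{[m]\}$ with $x$ false. A *prefix* of height $\ell$ is a sequence $(K_0,\dots,K_\ell)$ in which $K_1,\dots,K_\ell$ are mixed. A *mixed template* is a prefix of height $L$. Every layer used below has at most $|B|+2\le(m+1)^k$ colors.

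A *pattern* consists of at most $k$ nodes, each with a color and a level in $\{0,\dots,L\}$, and of edges $r_i(u,v)$. Every edge goes down by exactly one level, and each pair of nodes has at most one edge. We require:

> **(P)** If $r_i(u,v)$ is an edge and $v$ is true, then $i$ belongs to the color of $u$.

The pattern is *over $G$* if the color of each node belongs to the layer of its level.

**Abstract Evaluation.** An *abstract atom* is a pair $(\alpha,\pi)$ of an atom $\alpha$ and a pattern $\pi$. The arguments of $\alpha$ are constants of $\mathcal R$ and nodes of $\pi$, and every node occurs in $\alpha$. We identify abstract atoms that differ only in the names of nodes.

We define a propositional program $\mathcal R[G]$ on abstract atoms. Take a rule of $\mathcal R$, a pattern $\pi$ over $G$, and a substitution of the variables by constants and nodes that uses all nodes of $\pi$. Pairing each substituted atom with the subpattern induced by its nodes gives a rule of $\mathcal R[G]$. We also include two kinds of facts over $G$: $(A(v),\pi)$ if $v$ is true and on level 0, and $(r_i(u,v),\pi)$ if this edge is in $\pi$.

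The program $\mathcal R[G]$ inherits the stratification of $\mathcal R$. Let $M(G)$ be its model. Counting rules of $\mathcal R$, substitutions, levels, colors and edges shows that it has at most
$$\sigma(\sigma+k)^k\big((L+1)(m+1)^k\big)^k(m+1)^{k^2}+1+Lm(m+1)^{2k}\ \le\ S$$
rules and facts. This count does not use (P).

The first lemma realizes a template by a state, using the standard random construction for extension axioms (Fagin 1976). The size of this state plays no role later.

**Lemma 1.** *Let $G$ be a mixed template and $\pi$ a pattern over $G$ with a single node $v$. Then $(\mathsf{Goal}(v),\pi)\in M(G)$ iff $v$ is true.*

*Proof.* Take $t$ objects for each level and each color in its layer. Label the true objects on level 0 with $A$. For each pair of objects on adjacent levels, choose independently and uniformly among "no edge" and the edges permitted by (P).

An *embedding* of a pattern is an injection that preserves levels, colors, edges and non-edges. We claim that, for large $t$, some outcome $s$ has the following *extension property*: for every pattern over $G$, each embedding of an induced subpattern extends to the whole pattern. It suffices to add one node at a time. Given fewer than $k$ objects and permitted connections to a new node, each of at least $t-k$ candidates has these connections with probability at least $(m+1)^{-k}$, independently. The number of such requirements is polynomial in $t$, so a union bound proves the claim.

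By the extension property, every object has an incident edge and thus occurs in $s$. Let $W$ be the set of true objects. For $o$ above level 0, the set $\mathrm{in}_s(o,W)$ equals the color of $o$. One inclusion is (P), and the other follows from the extension property because every layer has a true color. Since $f(\emptyset)=0$, induction on levels gives $Q_f(s)=W$.

A ground atom with at most $k$ objects has an *abstraction*, given by the pattern induced on these objects. The atom is in $s$ iff its abstraction is one of the two kinds of added facts. Every ground instance of a rule of $\mathcal R$ abstracts to a rule of $\mathcal R[G]$. Conversely, suppose that a rule of $\mathcal R[G]$ stems from $\mathcal R$ and that its head is the abstraction of $\alpha$. By the extension property, this rule is the abstraction of a ground instance with head $\alpha$.

By induction on strata and on derivations, a ground atom is therefore in $\mathcal R(s)$ iff its abstraction is in $M(G)$. Since $\mathcal R$ defines $Q_f$, the lemma follows. ∎

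**Hiding Colors.** Let $a{\restriction}h$ be the result of erasing all colors above level $h$ from the abstract atom $a$. Levels and edges are kept. Let $c_0$ be a sufficiently large absolute constant.

**Lemma 2.** *Suppose that $\mathrm{mon}(f)>c_0S^3$. For each $j$ up to the number of strata, there are a prefix $H_j$ of height $h_j=j(k+1)d$ and a set $\Gamma_j$ such that*
$$a\in M(G)\iff a{\restriction}h_j\in\Gamma_j$$
*for all mixed templates $G$ extending $H_j$ and all abstract atoms $a$ over $G$ from the first $j$ strata.*

The case $j=0$ is trivial. To prepare the induction step, fix $H_{j-1}$ and write $h=h_{j-1}$ and $\Gamma=\Gamma_{j-1}$.

Let $G$ be any template extending $H_{j-1}$, not necessarily mixed. Let $D(G)$ be the set of atoms derivable by the rules and facts of stratum $j$ of $\mathcal R[G]$, where an atom $a$ of an earlier stratum counts as true iff $a{\restriction}h\in\Gamma$. If $G$ is mixed, then $D(G)$ is the part of $M(G)$ in stratum $j$.

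We repeatedly use the following observation. Suppose that we change colors above level $h$ in the pattern of a rule or fact of $\mathcal R[G]$ and obtain a pattern over $G'$. The result is a rule or fact of $\mathcal R[G']$, and its literals from earlier strata keep their truth values. In particular:

> **(R)** If a level-wise replacement of colors above level $h$ turns all patterns over $G$ into patterns over $G'$, then it maps $D(G)$ into $D(G')$.

We add layers in *blocks* of $d$. Consider a block that starts from a prefix of height $g$ extending $H_{j-1}$, where $g+d<L$. A *test* is an expression $b=a{\restriction}g$, where $a$ belongs to stratum $j$, takes its colors up to level $g$ from this prefix, and has no node on levels $g+1,\dots,g+d$. Let $b^\bot$ and $b^\top$ result from giving all uncolored nodes the color $\emptyset$ and $[m]$, respectively. Both satisfy (P), because no edge joins a colored and an uncolored node of $b$.

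Let $H$ extend the prefix to a height $\ell$ with $g\le\ell\le g+d$. Complete $H$ to a template $H^\bot$ using only layers $\{\emptyset\}$, and to a template $H^\top$ using only layers $\{[m]\}$. Define the sets of tests
$$\mathrm{Lo}(H)=\{b\mid b^\bot\in D(H^\bot)\},\qquad
\mathrm{Up}(H)=\{b\mid b^\top\in D(H^\top)\},$$
and let $\mathrm{Gap}(H)=\mathrm{Up}(H)\setminus\mathrm{Lo}(H)$. Every derivable atom is a fact or the head of a rule, so $|\mathrm{Gap}(H)|\le S$. The two extreme completions bound all mixed ones.

**Lemma 3.** *Let $G$ be a mixed template extending $H$, and let $a$ be an abstract atom over $G$ such that $b=a{\restriction}g$ is a test. Then*
$$b\in\mathrm{Lo}(H)\ \Longrightarrow\ a\in D(G)\ \Longrightarrow\ b\in\mathrm{Up}(H).$$

*Proof.* Replacing all colors above level $\ell$ by $[m]$ preserves (P) and maps $a$ to $b^\top$. So (R) gives the second implication.

For the first, we prove a stronger claim: if $a_0\in D(H^\bot)$, and $a_1$ is an abstract atom over $G$ that differs from $a_0$ only in colors above level $\ell$, then $a_1\in D(G)$. The lemma is the case $a_0=b^\bot$, $a_1=a$.

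We use induction on the derivation of $a_0$. Let $\pi$ be the pattern of its last rule or fact. We recolor the nodes of $\pi$ above level $\ell$. Nodes of the head receive their colors from $a_1$. Every other such node receives the set of indices of its outgoing edges. This set lies in $B$, so it is false and available in $G$.

To check (P), consider an edge $r_i(u,v)$ whose target is now true.

- If $u$ is on a level $\le\ell$, then neither color has changed.
- If $u$ is above level $\ell$ and not in the head, then its new color contains $i$.
- If $u$ is above level $\ell$ and in the head, then its old color was $\emptyset$. Hence $v$ was false in $\pi$. Only nodes of the head can have become true, so the edge belongs to $a_1$, which satisfies (P).

We have thus obtained a rule or fact of $\mathcal R[G]$ with head $a_1$. Its literals from earlier strata still hold, and its body atoms from stratum $j$ lie in $D(G)$ by induction. ∎

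The next lemma is the only place where the hardness of $f$ is used. We write $HK$ for $H$ followed by the layer $K$.

**Lemma 4.** *Suppose that $\mathrm{mon}(f)>c_0S^3$ and $\ell<g+d$. Then some mixed layer $K$ satisfies $|\mathrm{Gap}(HK)|\le|\mathrm{Gap}(H)|/2$.*

*Proof.* Every mixed layer $K$ contains $\emptyset$, so $\mathrm{Lo}(H)\subseteq\mathrm{Lo}(HK)$. Recoloring level $\ell+1$ with $[m]$ shows $\mathrm{Up}(HK)\subseteq\mathrm{Up}(H)$ by (R). Hence $\mathrm{Gap}(HK)\subseteq\mathrm{Gap}(H)$.

We next compute $\mathrm{Up}(HB_x)$ by a monotone circuit with input $x$, for all $|x|>k$. Write $*$ for the color $x$ on level $\ell+1$ of $(HB_x)^\top$. Edges into this level start at nodes of color $[m]$, so they satisfy (P) whether $x$ is true or not. The set of patterns therefore depends on $x$ in only one way: an $r_i$-edge from a node of color $*$ to a true node requires $i\in x$. Literals from earlier strata do not depend on $x$, since $\ell+1>h$.

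Thus $D((HB_x)^\top)$ is the least model of a fixed set of at most $S$ propositional Horn rules, each enabled by a conjunction of at most $k^2$ bits of $x$. Unfolding $S$ rounds of rule application gives a monotone circuit with $O(S^2(\sigma+k^2))$ gates that outputs this model. Adding two thresholds, we obtain a monotone circuit with at most $c_0S^3$ gates that accepts $x$ iff
$$|x|>k\quad\text{and}\quad|\mathrm{Gap}(H)\cap\mathrm{Up}(HB_x)|>|\mathrm{Gap}(H)|/2.$$
By assumption, it disagrees with $f$ on some $x$. Both reject all smaller sets, so $|x|>k$.

Suppose first that $x$ is true and the circuit rejects it. Take $K=B_x$. Then $\mathrm{Gap}(HK)\subseteq\mathrm{Gap}(H)\cap\mathrm{Up}(HB_x)$, which is at most half of $\mathrm{Gap}(H)$.

Suppose now that $x$ is false and the circuit accepts it. Take $K=B_x\cup\{[m]\}$. In a pattern over $(HB_x)^\top$, replace all colors above level $\ell+1$ by $\emptyset$. All nodes from level $\ell+1$ upwards are then false, so the result is a pattern over $(HK)^\bot$. By (R), $\mathrm{Up}(HB_x)\subseteq\mathrm{Lo}(HK)$. This removes more than half of $\mathrm{Gap}(H)$. ∎

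*Proof of Lemma 2.* Since $2^d>S$ by (2), applying Lemma 4 $d$ times fills a block and leaves an empty gap. Let $G$ be a mixed template extending the result. By Lemma 3, if an atom $a$ over $G$ from stratum $j$ has no node in this block, then $a{\restriction}g$ determines whether $a\in M(G)$, independently of $G$.

Let $H_j$ consist of $H_{j-1}$ followed by $k+1$ such blocks. An atom has at most $k$ nodes, so it avoids one of the blocks. Its membership in $M(G)$ is therefore determined by $a{\restriction}h_j$. For atoms from earlier strata, this holds by the induction hypothesis. This defines $\Gamma_j$. ∎

*Proof of Theorem 1.* Suppose that $\mathrm{mon}(f)>c_0S^3$, and apply Lemma 2 to all strata. There are at most $\sigma$ of them, so the resulting prefix has height less than $L$. Complete it to a mixed template $G$. For a node $v$ on level $L$, membership of $(\mathsf{Goal}(v),\pi)$ in $M(G)$ does not depend on the color of $v$. This contradicts Lemma 1, because layer $L$ has both a true and a false color. Hence $\mathrm{mon}(f)\le c_0S^3$, and (2) gives the theorem. ∎

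## 4 A Size–Width Trade-off for $\mathcal{ELI}$

To apply Theorem 1, we need small TBoxes that express $Q_f$ for a hard function $f$. We use the familiar device of generating all truth assignments in a tree of anonymous elements.

A *verifier* for $f$ is a monotone circuit $C$ with inputs $X_i$ and $Y_{j,\beta}$, where $i\in[m]$, $j\in[p]$ and $\beta\in\{0,1\}$. We require that $f(x)=1$ iff, for some $w\in\{0,1\}^p$, the circuit accepts when exactly the inputs $X_i$ with $i\in x$ and the inputs $Y_{j,w_j}$ are true. Let $\tau$ be the number of its gates and inputs, and let $\mathsf{Out}$ be its output gate.

The TBox $\mathcal T_C$ uses the gates and inputs as concept names. It has the following axioms, for all $i$, $j$, $\beta$ and all inputs $I$:
$$\exists r_i.A\sqsubseteq X_i\sqcap E_0,\qquad \exists e^-.I\sqsubseteq I, \tag{3}$$
$$E_{j-1}\sqsubseteq\exists e.(E_j\sqcap Y_{j,\beta}), \tag{4}$$
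$$V_1\sqcap V_2\sqsubseteq V\ \text{ if }V=V_1\land V_2,\qquad V_1\sqsubseteq V,\ V_2\sqsubseteq V\ \text{ if }V=V_1\lor V_2, \tag{5}$$
$$E_p\sqcap\mathsf{Out}\sqsubseteq Z,\qquad\exists e.Z\sqsubseteq Z,\qquad E_0\sqcap Z\sqsubseteq A. \tag{6}$$

**Lemma 5.** *The TBox $\mathcal T_C$ has size $\Theta(\tau)$, and on every state $s$ over $\Sigma_m$ the answers to $A(x)$ are $Q_f(s)$. For each $k\ge2$, the query $A(x)$ has a negation-free rewriting over $\mathcal T_C$ of width $k$ and size $O(k\tau+p\,2^{\lceil p/(k-1)\rceil})$.*

The rewriting stores $w$ in $k-1$ variables. The details are in Appendix A.

**Theorem 2.** *There is an infinite family of $\mathcal{ELI}$ TBoxes with the following property. Fix $\varepsilon>0$. For a member of size $N$ and $2\le k\le N^{1/4-\varepsilon}$, the smallest Datalog$^\neg$ rewriting of $A(x)$ of width at most $k$ has size*
$$2^{N^{1/2\pm o(1)}/k},$$
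*where the $o(1)$ term is bounded independently of $k$. The upper bound is achieved without negation.*

*Proof.* We construct a verifier for the function $f$ in (F1). The string $w$ lists the coefficients of $P$, so $p=O(\sqrt m\log m)$. Horner's rule computes $P(1),\dots,P(\kappa)$ with $O(\kappa\kappa')=O(m)$ field operations.

Next we compute the characteristic vector $\chi$ of this set of values. Sort the records $(P(a),0)$ for $a\in[\kappa]$ together with the records $(i,1)$ for $i\in\mathbb F_m$. Mark each $(i,1)$ that directly follows some $(i,0)$, and sort again with the second component taking priority. With sorting networks (Batcher 1968), all of this takes $m\log^{O(1)}m$ gates. The verifier checks that $\sum_i\chi_i\ge\kappa/2$ and that $\bigwedge_i(\neg\chi_i\lor X_i)$ holds. Negations occur only in parts that depend on $w$ alone, and pushing them to the bits of $w$ at most doubles the size. Hence $N=\|\mathcal T_C\|=m^{1+o(1)}$.

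By Lemma 5, there is a negation-free rewriting $\mathcal R$ of width $k$ with
$$\log\|\mathcal R\|\le 2p/k+O(\log N)\le N^{1/2+o(1)}/k.$$

Conversely, every rewriting $\mathcal R$ defines $Q_f$. The function $f$ rejects all sets of size less than $\kappa/2$, which exceeds $k$ for large $m$. If $\mathcal R$ has width at most $k$, then (1) and (F1) give
$$k\log\|\mathcal R\|\ \ge\ m^{1/2-o(1)}-k^2\log m\ \ge\ N^{1/2-o(1)}.\qquad∎$$

Thus polynomial rewritings for this family need width at least $N^{1/4-o(1)}$, and rewritings of constant width need size $2^{N^{1/2-o(1)}}$. Neither the growing width in Theorem 2 of Borgwardt et al. (2022) nor the exponential size in the rewriting of Eiter et al. (2012) can be removed without incurring the other.

## 5 A Doubly Exponential Bound for Horn-$\mathcal{SRIQ}$

Complex role inclusions make reasoning exponentially harder, because small sets of them describe exponentially large automata (Kazakov 2008; Ortiz, Rudolph, and Šimkus 2010). We use this effect to express $Q_f$ for a function with exponentially many inputs.

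**Theorem 3.** *There are Horn-$\mathcal{SRIQ}$ TBoxes $\mathcal T_n$ of size $O(n)$ such that, for all large $n$, every Datalog$^\neg$ rewriting of $A(x)$ over $\mathcal T_n$ of width at most $2^{n/10}$ has size at least $2^{2^{n/10}}$.*

*Proof.* **The function.** Let $U=\{0,1\}^n$ and $m=2^{4n}$, and identify $[m]$ with $U^4$. A set $x\subseteq U^4$ *catches* a map $\varphi\colon U\to U$ if it contains some tuple $(a,\varphi(a),a',\varphi(a'))$. Let $f(x)=1$ iff $x$ catches every map. A single tuple catches at most a $2^{-n}$ fraction of all maps, so $f$ rejects all sets of size less than $2^n$.

Exchanging $\land$ and $\lor$ in a circuit for $f$ gives a circuit that accepts $x$ iff, for some $\varphi$, all tuples $(a,\varphi(a),a',\varphi(a'))$ lie in $x$. Fix a set $U_0\subseteq U$ whose size is the clique size in (F2) for $v=2^n$. For distinct $a,a'\in U_0$, replace the input $(a,b,a',b')$ by the variable for the edge $\{b,b'\}$, or by 0 if $b=b'$. Set all other inputs to 1. The resulting circuit detects cliques of size $|U_0|$ in graphs on $U$. Hence $\log\mathrm{mon}(f)\ge2^{n/4}$ for large $n$.

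**A game for $f$.** In each round, Prover writes a question in $U$, Opponent writes an answer in $U$, and Prover writes a claim in $U^4$. These occupy the bit positions $1,\dots,6n$ of the round, in this order. Prover wins as soon as her claim $(a,b,a',b')$ lies in $x$ and both $(a,b)$ and $(a',b')$ were question–answer pairs of earlier rounds.

If $f(x)=1$, she wins by asking all questions and then playing one more round. Otherwise, Opponent answers according to a map that is not caught, and she never wins.

**The TBox.** The following axioms generate the game tree, where $j\in[6n]$ and $\beta\in\{0,1\}$:
$$\mathsf{Root}\sqsubseteq\exists e'.E_0,\qquad E_{6n}\sqsubseteq\exists e'.E_0,\qquad E_{j-1}\sqsubseteq\exists e.(E_j\sqcap Y_{j,\beta}),$$
$$\exists e^-.Y_{j,\beta}\sqsubseteq Y_{j,\beta},\qquad Y_{j,\beta}\sqsubseteq\exists u_{j,\beta}.\top,\qquad e\sqsubseteq t,\qquad e'\sqsubseteq t,\qquad t\circ t\sqsubseteq t.$$

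To compare bits, we use three lists of pairs of positions:
$$J_1=\big((j,j+2n)\big)_{j\le2n},\qquad J_2=\big((j,j+4n)\big)_{j\le2n},\qquad J_3=\big((j,j)\big)_{2n<j\le6n}.$$
For $h\in\{1,2,3\}$, the $l$-th pair $(j,j')$ of $J_h$, and both values of $\beta$, we add
$$t\sqsubseteq q_{h,0},\qquad u_{j,\beta}\circ u_{j,\beta}^-\circ q_{h,l-1}\circ u_{j',\beta}\circ u_{j',\beta}^-\sqsubseteq q_{h,l}.$$

Write $q_h$ for $q_{h,|J_h|}$. The remaining axioms evaluate the game:
$$E_{6n}\sqcap\exists q_1^-.E_{6n}\sqcap\exists q_2^-.E_{6n}\sqcap\exists q_3^-.\exists r.A\sqsubseteq\mathsf{Win}, \tag{7}$$
$$E_{j-1}\sqcap\exists e.(\mathsf{Win}\sqcap Y_{j,0})\sqcap\exists e.(\mathsf{Win}\sqcap Y_{j,1})\sqsubseteq\mathsf{Win}\qquad(n<j\le2n),$$
$$E_{j-1}\sqcap\exists e.\mathsf{Win}\sqsubseteq\mathsf{Win}\qquad(\text{all other }j),$$
$$\exists e'.\mathsf{Win}\sqsubseteq\mathsf{Win},\qquad\mathsf{Root}\sqcap\mathsf{Win}\sqsubseteq A.$$
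The size is $O(n)$. Apart from the transitivity of $t$, the role inclusions are acyclic, as required.

**The encoding.** For a state $s$ over $\Sigma_m$, let $\hat s$ have the objects $o$ and $(o,i)$ for $o\in\mathcal O(s)$ and $i\in U^4$. Its atoms are:

- $\mathsf{Root}(o)$, and $A(o)$ if $A(o)\in s$;
- $t((o,i),o)$, and $Y_{2n+j,\beta}((o,i))$ whenever the $j$-th bit of $i$ is $\beta$;
- $r((o,i),o')$ whenever $r_i(o,o')\in s$.

In the canonical model, each $o$ is the root of its own game tree. The nodes of this tree carry the bits written so far in the current round. The $t$-predecessors of such a node are its proper ancestors and the objects $(o,i)$. The relation $u_{j,\beta}\circ u_{j,\beta}^-$ is the identity on $Y_{j,\beta}$. Hence $q_h(y,z)$ holds iff $t(y,z)$ holds and, for all $(j,j')\in J_h$, bit $j$ of $y$ and bit $j'$ of $z$ are defined and equal.

If $W$ is the set of objects derived to be in $A$ so far, then (7) expresses exactly the winning condition for $x=\mathrm{in}_s(o,W)$. The remaining axioms propagate $\mathsf{Win}$ to $o$ iff Prover can force a win. The answers to $A(x)$ on $\hat s$ are therefore $Q_f(s)$.

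**The bound.** Let $\mathcal R$ be a rewriting of width at most $k=\lfloor2^{n/10}\rfloor$. We construct a program $\mathcal R'$ that, on input $s$, simulates $\mathcal R$ on $\hat s$. Take new constants $0$, $1$ and all $i\in U^4$. Represent $o$ by the pair $(o,0)$, the object $(o,i)$ by itself, and each constant $b$ of $\mathcal R$ by $(b,1)$.

Rules of width 2 and total size $O(mn)$ define the set of these pairs and, on fresh predicates, the atoms of $\hat s$. In $\mathcal R$, switch to the fresh predicates and replace each constant by its pair. Replace each variable by two variables restricted to the set of pairs. Finally, report $o$ if the goal is derived for $(o,0)$.

The program $\mathcal R'$ defines $Q_f$, has width at most $2k<2^n$, and has size $O(\|\mathcal R\|+mn)$. By (1),
$$\log\|\mathcal R'\|\ \ge\ \frac{2^{n/4}}{2ck}-8kn\ =\ \Omega(2^{3n/20}).$$
This implies the theorem. ∎

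The Datalog rewriting of Carral, González, and Koopmann (2019) for Horn-$\mathcal{SRIQ}$ is at most doubly exponential. Theorem 3 shows that neither exponential can be saved at polynomial width, even with stratified negation. Since width never exceeds size, it also shows that Corollary 1 of Borgwardt et al. (2022) holds without its complexity assumption.

## 6 Consequences for PDDL

A compilation scheme has more freedom than a rewriting, because it can move work into actions. We show that this does not help schemes of the following kind.

**Definition 2.** A compilation scheme is *direct* if $f_i(\mathcal O,I)=I$, the goal $f_g(\mathcal O,G)$ does not depend on $\mathcal O$, and the rules of $f_\delta(\Delta)$ form a Datalog$^\neg$ program. Its *size* on $\Delta$ is $\|f_\delta(\Delta)\|+\|f_o(\Delta)\|$. Its *width* on $\Delta$ is the maximum of the predicate arities and of the numbers of variables in the rules and actions of $f_\delta(\Delta)$.

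The scheme of Borgwardt et al. (2022, Definition 5) is direct.

**Theorem 4.** *There are $\mathcal{ELI}$ eKAB domains of arbitrarily large size $N$, and Horn-$\mathcal{SRIQ}$ eKAB domains of size $O(n)$, such that every direct compilation scheme preserving plan size polynomially satisfies the following for large $N$ and $n$.*

1. *On the $\mathcal{ELI}$ domains, it has width above $N^{1/5}$ or size at least $2^{N^{1/5}}$.*
2. *On the Horn-$\mathcal{SRIQ}$ domains, it has width above $2^{n/11}$ or size at least $2^{2^{n/11}}$.*

The domains have a single action, which tests the query. Solvable compiled tasks then have plans of constant length, and these can be folded into a rewriting. The proof is in Appendix B.

In contrast, universal quantifiers in rule bodies let a recursion use arbitrary circuits. The following construction adapts the stage comparison method of Gurevich and Shelah (1986).

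**Theorem 5.** *If a non-constant monotone function $f$ on $m$ inputs has a circuit with negation of size $\tau$, then $Q_f$ is defined by PDDL rules with three variables each and total size $O(\tau+m)$.*

*Consequently, for some $\delta>0$ and infinitely many $m$, there is a query over $\Sigma_m$ with the following properties. It is definable in negation-free Datalog of width 2, and by three-variable PDDL rules of size $m^{O(1)}$. Every Datalog$^\neg$ program for it of width at most $m^\delta$ has size at least $2^{m^\delta}$.*

*Proof.* Let $W_0=\{o\mid A(o)\in s\}$ and $W_{l+1}=W_l\cup\{o\mid f(\mathrm{in}_s(o,W_l))=1\}$. For $z\in Q_f(s)$, let $W^z$ be the first of these stages that contains $z$. We use binary predicates whose first argument is always in $Q_f(s)$, with these intended meanings:

- $\mathsf{In}(z,y)$ and $\mathsf{Ex}(z,y)$ mean $y\in W^z$ and $y\notin W^z$, respectively;
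- $V^\beta(z,y)$ means that the gate or input $V$ has value $\beta$ on $\mathrm{in}_s(y,W^z)$;
- $\mathsf{Next}(v,z)$ means that $z$ first appears in the stage after $W^v$.

For each gate $V$ and each line of its truth table, one rule derives $V^\beta(z,y)$ from the values of its predecessors. With inputs $X_i$ and output gate $\mathsf{Out}$, the other rules are:
$$\begin{aligned}
\mathsf{Goal}(z)&\leftarrow\mathsf{In}(z,z)\\
X_i^1(z,y)&\leftarrow\exists v.\,\big(r_i(y,v)\land\mathsf{In}(z,v)\big)\\
X_i^0(z,y)&\leftarrow\mathsf{Goal}(z)\land\forall v.\,\big(\neg r_i(y,v)\lor\mathsf{Ex}(z,v)\big)\\
\mathsf{Next}(v,z)&\leftarrow\mathsf{Ex}(v,z)\land\mathsf{Out}^1(v,z)\\
\mathsf{In}(z,y)&\leftarrow\big(A(z)\land A(y)\big)\lor\exists v.\,\big(\mathsf{Next}(v,z)\land(\mathsf{In}(v,y)\lor\mathsf{Out}^1(v,y))\big)\\
\mathsf{Ex}(z,y)&\leftarrow\big(A(z)\land\neg A(y)\big)\lor\exists v.\,\big(\mathsf{Next}(v,z)\land\mathsf{Ex}(v,y)\land\mathsf{Out}^0(v,y)\big)
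\end{aligned}$$
Derived predicates occur only positively. The intended relations are closed under the rules, so nothing else is derived.

Conversely, all intended atoms with first argument $z$ are derived, by induction on the stage of $z$. For $z\in W_0$, the atoms for $\mathsf{In}$ and $\mathsf{Ex}$ are derived directly. If $z$ first appears in $W_{l+1}$, then some $v$ first appears in $W_l$ (for $l=0$, because $f(\emptyset)=0$). The atoms for $v$ then yield the atoms $\mathsf{In}(z,\cdot)$ and $\mathsf{Ex}(z,\cdot)$. In both cases, the atoms for $\mathsf{Goal}$, the inputs, the gates and $\mathsf{Next}$ follow in this order.

For the second claim, take $f$ and $\gamma$ from (F3), and put $\delta=\gamma/3$ and $k=\lfloor m^\delta\rfloor$. Let $f'$ accept $x$ iff $f(x)=1$ and $|x|>k$. Then $f'$ also has polynomial-size circuits. The function $f$ is the disjunction of $f'$ and at most $(m+1)^k$ conjunctions of at most $k$ inputs. Hence $\log\mathrm{mon}(f')\ge m^\gamma-1$ for large $m$. By (1), every program $\mathcal R$ of width at most $k$ for $Q_{f'}$ satisfies
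$$\log\|\mathcal R\|\ \ge\ \frac{m^\gamma-1}{ck}-k\log m\ \ge\ m^\delta$$
for large $m$. ∎

This construction also explains why we do not let $f_i$ change the initial state. If it adds a successor relation on the objects, with marked endpoints, then the universal quantifier above can be replaced by a recursion along that relation. With such a relation, or with full PDDL rules, a superpolynomial lower bound for $Q_f$ at every constant width would be a superpolynomial lower bound on general circuits for $f$.

Similarly, width cannot be replaced by predicate arity in Theorem 1. Using one variable over $\{0,1\}$ for each gate and input, a whole verifier fits into a single rule body over predicates of arity at most 3.

## 7 Conclusion

Rewritings into stratified Datalog cannot always be both small and narrow, already for instance queries in $\mathcal{ELI}$. At constant width, their worst-case size is at least $2^{N^{1/2-o(1)}}$ for Horn-$\mathcal{ALCHOIQ}$ and doubly exponential for Horn-$\mathcal{SROIQ}$. Similar bounds hold for direct compilations into PDDL that preserve plan size polynomially. None of these results needs a complexity assumption.

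Two quantitative gaps remain. For the TBoxes of Theorem 2, the least width that permits polynomial size lies between $N^{1/4-o(1)}$ and $N^{1/2+o(1)}$. The loss comes from the factor $m^{O(k^2)}$ in our count of patterns. Also, the exponent $1/2$ is tight for our family but may not be the worst case for $\mathcal{ELI}$. At constant width, Theorem 1 would turn stronger monotone circuit bounds for functions with near-linear verifiers into stronger bounds on rewritings.

## A Proof of Lemma 5

The size of $\mathcal T_C$ is immediate. Consider the canonical model of an arbitrary state over its signature. The fresh elements below an object $o$ affect $o$ only by contributing $Z(o)$. This happens iff one of them satisfies $E_p\sqcap\mathsf{Out}$.

A fresh element below $o$ that satisfies $E_p$ is obtained by choosing some $j\le p$ with $E_{j-1}(o)$, and then bits $w_j,\dots,w_p$. It satisfies exactly the inputs that hold at $o$, together with $Y_{j,w_j},\dots,Y_{p,w_p}$. By (5), it satisfies $\mathsf{Out}$ iff $C$ accepts these inputs. Since $C$ is monotone, it suffices to consider the least such $j$.

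Now let the state $s$ be over $\Sigma_m$, and let $W$ be the set of objects derived to be in $A$ so far. The inputs derived at $o$ are the $X_i$ with $i\in\mathrm{in}_s(o,W)$. The concept $E_0$ is derived at $o$ iff this set is nonempty, and no other $E_j$ holds at $o$. As $f(\emptyset)=0$, the axioms (6) yield $A(o)$ iff $f(\mathrm{in}_s(o,W))=1$. The answers are therefore $Q_f(s)$.

For the rewriting, divide the positions of $w$ into $k-1$ blocks of length $\lceil p/(k-1)\rceil$, padding if necessary. Let $l(j)$ be the block of position $j$. Introduce a constant $b$ and a fact $\mathsf{Blk}(b)$ for each bit string of this length. Add the fact $\mathsf{Bit}_{j,\beta}(b)$ if $b$ has bit $\beta$ at the place that $j$ occupies in its block.

The rewriting contains (3), (5) and (6), read as Datalog rules of width at most 2. Let $\vec z=z_1,\dots,z_{k-1}$, and let $\mathsf{Blk}(\vec z)$ abbreviate $\bigwedge_l\mathsf{Blk}(z_l)$. We add a primed copy of (5) with arguments $(y,\vec z)$, and the rules
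$$\begin{aligned}
\mathsf{Open}_j(y)&\leftarrow E_{j-1}(y)\\
\mathsf{Open}_{j+1}(y)&\leftarrow\mathsf{Open}_j(y)&&(j<p)\\
I'(y,\vec z)&\leftarrow I(y)\land\mathsf{Blk}(\vec z)&&(I\text{ an input})\\
Y'_{j,\beta}(y,\vec z)&\leftarrow\mathsf{Open}_j(y)\land\mathsf{Bit}_{j,\beta}(z_{l(j)})\land\mathsf{Blk}(\vec z)\\
Z(y)&\leftarrow\mathsf{Open}_p(y)\land\mathsf{Out}'(y,\vec z)\\
\mathsf{Goal}(y)&\leftarrow A(y).
\end{aligned}$$
By the description above, these rules contribute $Z(o)$ exactly when the fresh elements do. The program is thus correct on all states over the signature of $\mathcal T_C$. It has width $k$ and the stated size. ∎

## B Proof of Theorem 4

Let $\mathcal T$ be a TBox from Theorem 2 or 3. The domain $\Delta$ consists of $\mathcal T$ and one action. This action has parameter $x$ and precondition $\mathsf{Ask}(x)\land[A(x)]$, and it adds the nullary atom $\mathsf{Done}$.

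Every state is consistent with $\mathcal T$. For a state $s$ over the signature of $\mathcal T$ and $o\in\mathcal O(s)$, the task
$$(\Delta,\ \mathcal O(s),\ s\cup\{\mathsf{Ask}(o)\},\ \mathsf{Done})$$
is solvable iff $s,\mathcal T\models A(o)$, and in that case it has a one-step plan. Hence there is a constant $\lambda$, depending only on the scheme, such that $s,\mathcal T\models A(o)$ iff the compiled task has a plan with at most $\lambda$ steps. Since the scheme is direct, the compiled task has the same initial state, and its goal is one fixed formula.

Suppose that the scheme has size $\sigma$ and width $k$ on $\Delta$. We construct a rewriting whose constants are $f_o(\Delta)$, so that its variables range over the objects of the compiled task. For each sequence of at most $\lambda$ actions of $f_\delta(\Delta)$, introduce a copy of every predicate. The copy has at most $1+\lambda k$ additional arguments, which hold $o$ and the parameters of the actions. It describes the state reached by this sequence, and is defined as follows.

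- For the empty sequence, the non-derived predicates are copied from $s$, and $\mathsf{Ask}$ holds exactly for $o$.
- For every sequence, the derived predicates are defined by a copy of the Datalog$^\neg$ rules of $f_\delta(\Delta)$.
- For a nonempty sequence, the non-derived predicates are defined from the preceding copy by the first-order formulas that describe the effects of the last action.

These formulas, the preconditions and the goal are evaluated by nonrecursive rules in new strata, with one predicate per subformula. Equality is defined by the rule $\mathsf{Eq}(y,y)\leftarrow{}$. Finally, we derive $\mathsf{Goal}(o)$ if, for some sequence and some parameter values, all preconditions hold in turn and the goal holds at the end.

Since $\lambda$ is constant, this is a Datalog$^\neg$ rewriting of $A(x)$ over $\mathcal T$ of width $O(k)$ and size $\sigma^{O(1)}$.

In the $\mathcal{ELI}$ case, $N=\|\Delta\|=\Theta(\|\mathcal T\|)$. If $k\le N^{1/5}$, then Theorem 2 gives $\log\sigma\ge N^{3/10-o(1)}$. In the Horn-$\mathcal{SRIQ}$ case, if $k\le2^{n/11}$, then Theorem 3 gives $\log\sigma=\Omega(2^{n/10})$. Both claims follow for large $N$ and $n$. ∎
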